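# A SHORT PROOF OF THE VARIANCE RATIO FOR IMPORTANCE SAMPLING IN LATENT DIRICHLET ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Latent Dirichlet Allocation (LDA), the likelihood of a held-out document is a Dirichlet expectation whose integrand becomes sharply peaked as the document grows. Glasserman and Lee (2025) introduced an importance sampling estimator for this expectation and found the exact asymptotics of its variance relative to plain Monte Carlo. We give an elementary proof of their theorem, including its constant. One pointwise inequality compares the second moments of the two estimators, so neither has to be evaluated and no Laplace approximation is needed. The proof also gives a rate of convergence.

## 1 INTRODUCTION

Latent Dirichlet Allocation (Blei et al. 2003) represents a document as a random mixture of topics. A fitted model is often scored by the likelihood it assigns to new documents, which must be estimated by simulation (Wallach et al. 2009). For a long document, only mixtures close to the best-fitting one contribute appreciably. The prior seldom produces them, which makes importance sampling attractive.

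Glasserman and Lee (2025) shift the prior toward the best-fitting mixture. Their main theorem shows that, with $K$ topics and $n$ words, this multiplies the variance asymptotically by an explicit constant times $n^{-(K-1)/4}$. Their proof evaluates the two second moments separately. It uses a localization lemma and two multivariate Laplace theorems from Breitung (1994), one of them for exponents containing both $n$ and $\sqrt n$. It also computes a Hessian determinant, which cancels in the end. Lee (2026) treats shifts of size $n^\gamma$, $0<\gamma<1$, more general integrands, and boundary maximizers by proving two further Laplace theorems. That paper writes the likelihood ratio as a constant times the exponential of a Kullback–Leibler (KL) term, and concludes from its Laplace theorems that the constant governs the variance reduction.

In this note, we keep Lee's factorization but bound the difference between the two normalized second moments directly. The KL divergence is at most a multiple of the loss in log-likelihood, and convexity of the exponential turns this into a pointwise bound on the likelihood ratio (Lemma 1). That bound and its use are our contribution. With it, we need only the order of magnitude of a single integral. Crude estimates of a standard kind supply this (see Bhattacharya and Pati 2020 for two-sided bounds of this type in general models). The constant then comes from Stirling's formula, as it does in the original proof.

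## 2 HELD-OUT LIKELIHOOD IN LDA

### 2.1 Dirichlet Prior

Fix $K\ge2$, put $d=K-1$, and let $\Delta$ be the simplex of probability vectors in $\mathbb R^K$. For $\alpha\in(0,\infty)^K$ with sum $\alpha_0$, the Dirichlet density is

$$\mathrm{Dir}_\alpha(\theta)=\Gamma(\alpha_0)\prod_{k=1}^K\frac{\theta_k^{\alpha_k-1}}{\Gamma(\alpha_k)}. \tag{1}$$

The reference measure $d\theta_1\cdots d\theta_{d}$ is a constant multiple of $d$-dimensional volume on $\Delta$. Throughout, $\mathbb E$ denotes expectation under $\theta\sim\mathrm{Dir}_\alpha$, and balls are taken in the hyperplane containing $\Delta$.

### 2.2 Likelihood of a Document

The topics $\phi_1,\dots,\phi_K$ are probability vectors on a vocabulary of $V$ words. As in Glasserman and Lee (2025), their entries are strictly positive. Write $\phi(v)=(\phi_1(v),\dots,\phi_K(v))^\top$. A document of length $n$ with word frequencies $p_v$ has likelihood $\mathbb E[e^{nH(\theta)}]$, where

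$$H(\theta)=\sum_{v=1}^V p_v\log\big(\theta^\top\phi(v)\big).$$

The plain Monte Carlo (MC) estimator $\hat p_{\rm MC}$ is the average of $e^{nH(\theta)}$ over $N$ independent draws from the prior. We let $n\to\infty$ with $p$, $\phi$, $\alpha$ and $N$ fixed.

## 3 IMPORTANCE SAMPLING ESTIMATOR

Let $\theta^*$ maximize $H$ on $\Delta$. Fix $\varepsilon>0$ and set $S=\{\theta\in\Delta:\theta_k\ge\varepsilon\text{ for all }k\}$. For a shift $m\ge1$, the importance sampling (IS) estimator $\hat p_{\rm IS}$ is the average of

$$e^{nH(\theta)}L(\theta)\mathbf 1_S(\theta),\qquad L=\frac{\mathrm{Dir}_\alpha}{\mathrm{Dir}_{\alpha+m\theta^*}},$$

over $N$ independent draws from $\mathrm{Dir}_{\alpha+m\theta^*}$. The estimator of Glasserman and Lee is the case $m=\sqrt n$.

By (1), $L(\theta)$ is proportional to $\prod_k\theta_k^{-m\theta_k^*}$. For an interior $\theta^*$, this gives the factorization used in Lee (2026, equation (24)):

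$$L(\theta)=\ell\,e^{mD(\theta)},\qquad \ell=L(\theta^*),\qquad D(\theta)=\sum_{k}\theta_k^*\log\frac{\theta_k^*}{\theta_k}.$$

We normalize the integrand and the truncated weight so that both equal one at $\theta^*$:

$$G=H(\theta^*)-H\ge0,\qquad X=e^{-nG},\qquad W=e^{mD}\text{ on }S,\quad W=0\text{ off }S.$$

Changing measure back to the prior absorbs one factor of $L$ in each moment of an IS draw. After canceling $e^{2nH(\theta^*)}/N$ from both variances, we have the exact identity

$$\frac{\mathrm{Var}(\hat p_{\rm IS})}{\mathrm{Var}(\hat p_{\rm MC})}
=\frac{\ell\,\mathbb E[X^2W]-(\mathbb E[X\mathbf 1_S])^2}{\mathbb E[X^2]-(\mathbb E[X])^2}. \tag{2}$$

## 4 ASYMPTOTIC VARIANCE REDUCTION

We show that the ratio (2) is asymptotic to $\ell$, the likelihood ratio at the maximizer. The proofs, given in the appendix, use two conditions:

**(A1)** $\theta_k^*>\varepsilon$ for $k=1,\dots,K$.

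**(A2′)** $\theta^*$ is the only maximizer of $H$ on $\Delta$.

The first result says that the weight can be far from one only where the integrand is small.

**Lemma 1** *Under (A1) and (A2′), there is a constant $C>0$ such that, whenever $1\le m\le n/C$,*

$$X\,|W-1|\le\frac{Cm}{n}\qquad\text{everywhere on }\Delta. \tag{3}$$

Replacing $W$ by one therefore changes $\mathbb E[X^2W]$ by at most $(Cm/n)\,\mathbb E[X]$. This error is negligible, because $\mathbb E[X]$ and $\mathbb E[X^2]$ turn out to have the same order.

**Theorem 1** *Under (A1) and (A2′), if $m\to\infty$ and $m/n\to0$, then*

$$\frac{\mathrm{Var}(\hat p_{\rm IS})}{\mathrm{Var}(\hat p_{\rm MC})}=\ell\left[1+O\!\left(\frac mn+\Big(\frac mn\Big)^{d/2}\right)\right], \tag{4}$$

*and*

$$\ell\sim\Big(\frac{2\pi}{m}\Big)^{d/2}\,\mathrm{Dir}_\alpha(\theta^*)\Big(\prod_k\theta_k^*\Big)^{1/2}. \tag{5}$$

*In particular, $m=\sqrt n$ gives Theorem 1 of Glasserman and Lee (2025):*

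$$\frac{\mathrm{Var}(\hat p_{\rm IS})}{\mathrm{Var}(\hat p_{\rm MC})}\sim n^{-\frac{K-1}{4}}\,(2\pi)^{\frac{K-1}{2}}\,\mathrm{Dir}_\alpha(\theta^*)\Big(\prod_k\theta_k^*\Big)^{1/2}. \tag{6}$$

Their results on bias and mean squared error (MSE) follow from the same estimates.

**Corollary 1** *In the setting of Theorem 1, $\mathrm{Bias}(\hat p_{\rm IS})^2/\mathrm{Var}(\hat p_{\rm MC})$ is exponentially small in $n$, and $\mathrm{MSE}(\hat p_{\rm IS})/\mathrm{MSE}(\hat p_{\rm MC})\sim\ell$.*

**Remark.** Glasserman and Lee assume (A1) and their condition (A2), that the matrix $[\phi_k(v)]$ has rank $K<V$. Words with $p_v=0$ do not enter $H$, so the rank has to be computed from the remaining columns, as their proof of negative definiteness tacitly requires. The map $\theta\mapsto(\theta^\top\phi(v))_{v:\,p_v>0}$ is then injective, so $H$ is strictly concave and (A2′) holds. Conversely, Appendix A.6 shows that (6) fails whenever (A1) holds and (A2′) does not. Given (A1), Theorem 1 thus covers every case in which (6) is true.

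## 5 CONCLUSION

The variance ratio of Glasserman and Lee is asymptotically the likelihood ratio at $\theta^*$. Proving this takes Taylor's theorem in one variable, convexity of the exponential, a rough estimate of one integral, and Stirling's formula. The argument is the same for every shift $m\to\infty$ with $m=o(n)$. Like the original theorem, it concerns interior maximizers; for the boundary case, see Lee (2026).

## A APPENDIX

Conditions (A1) and (A2′) are in force in A.1–A.5. No constant depends on $n$, $m$ or $\theta$.

### A.1 Quadratic Bounds on the Log-Likelihood

**Lemma 2** *There are constants $a,b,\delta>0$ such that*

$$a\|\theta-\theta^*\|^2\le G(\theta)\le b\|\theta-\theta^*\|^2\ \text{ on }\Delta,\qquad G\ge\delta\ \text{ on }\Delta\setminus S. \tag{7}$$

*Proof.* Put $x=\theta-\theta^*$ and $g(s)=G(\theta^*+sx)$. Since $\theta^*$ is an interior maximizer, $g(0)=g'(0)=0$. By Taylor's theorem, for some $s\in(0,1)$,

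$$G(\theta)=\tfrac12g''(s)=\frac12\sum_v p_v\frac{(x^\top\phi(v))^2}{\big((\theta^*+sx)^\top\phi(v)\big)^2}.$$

Each denominator lies in $[\rho^2,1]$, where $\rho=\min_{k,v}\phi_k(v)>0$. Hence

$$Q(x)\le G(\theta)\le Q(x)/\rho^2,\qquad Q(x)=\tfrac12\sum_vp_v(x^\top\phi(v))^2.$$

By (A2′) and the upper bound, $Q(x)>0$ for every small nonzero $x$ with $\sum_kx_k=0$. The quadratic form $Q$ is therefore positive definite on that subspace, which gives $a$ and $b$. Off $S$ we have $\|x\|>\eta$, where $\eta=\min_k\theta_k^*-\varepsilon>0$, so we may take $\delta=a\eta^2$. ∎

### A.2 Pointwise Bound on the Likelihood Ratio

*Proof of Lemma 1.* Take $C=\max\{1/(a\varepsilon),1/\delta\}$ and $\lambda=Cm/n\le1$. Off $S$,

$$X|W-1|=X\le e^{-n\delta}\le\frac1{n\delta}\le\lambda.$$

On $S$, the inequalities $1-1/u\le\log u\le u-1$, followed by (7), give

$$0\le D(\theta)\le\sum_k\frac{(\theta_k^*)^2}{\theta_k}-1=\sum_k\frac{(\theta_k-\theta_k^*)^2}{\theta_k}\le\frac{\|\theta-\theta^*\|^2}{\varepsilon}\le CG(\theta).$$

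Thus, by convexity of the exponential,

$$1\le W\le e^{\lambda nG}\le(1-\lambda)+\lambda e^{nG}\le1+\lambda/X.\qquad∎$$

### A.3 Order of the MC Moments

**Lemma 3** *As $t\to\infty$, $\mathbb E[e^{-tG}]=\Theta(t^{-d/2})$. In particular, $\mathbb E[X]$ and $\mathbb E[X^2]$ are both $\Theta(n^{-d/2})$.*

*Proof.* On $S$, the prior density lies between two positive constants. For large $t$, the ball of radius $t^{-1/2}$ about $\theta^*$ is contained in $S$, so it has probability $\Theta(t^{-d/2})$. On this ball, $e^{-tG}\ge e^{-b}$ by (7). This proves the lower bound.

For the upper bound, (7) shows that $\Delta\setminus S$ contributes at most $e^{-t\delta}$, and that $S$ contributes at most a constant times $\int_{\mathbb R^d}e^{-at\|y\|^2}dy=(\pi/(at))^{d/2}$. ∎

### A.4 Variance Ratio

*Proof of Theorem 1.* For fixed $c$, Stirling's formula reads $\Gamma(z+c)\sim\sqrt{2\pi}\,z^{z+c-1/2}e^{-z}$ as $z\to\infty$. Applying it to each gamma factor in (1) gives

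$$\mathrm{Dir}_{\alpha+m\theta^*}(\theta^*)\sim\sqrt{2\pi}\,m^{m+\alpha_0-1/2}e^{-m}\prod_{k}\frac{m^{1/2-\alpha_k-m\theta_k^*}\,e^{m\theta_k^*}}{\sqrt{2\pi\theta_k^*}}
=\Big(\frac m{2\pi}\Big)^{d/2}\Big(\prod_k\theta_k^*\Big)^{-1/2}.$$

This is (5). In particular, $\ell=\Theta(m^{-d/2})$.

Now divide the numerator of (2) by $\ell\,\mathbb E[X^2]$ and the denominator by $\mathbb E[X^2]$. By Lemmas 1 and 3,

$$\left|\frac{\mathbb E[X^2W]}{\mathbb E[X^2]}-1\right|\le\frac{Cm}{n}\cdot\frac{\mathbb E[X]}{\mathbb E[X^2]}=O\Big(\frac mn\Big).$$

By Lemma 3 again, the two squared means contribute

$$\frac{(\mathbb E[X])^2}{\mathbb E[X^2]}=O(n^{-d/2}),\qquad
\frac{(\mathbb E[X\mathbf 1_S])^2}{\ell\,\mathbb E[X^2]}\le\frac{(\mathbb E[X])^2}{\ell\,\mathbb E[X^2]}=O\Big(\Big(\frac mn\Big)^{d/2}\Big).$$

These three estimates give (4), and (6) follows on setting $m=\sqrt n$. ∎

### A.5 Bias and MSE

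*Proof of Corollary 1.* By (7),

$$|\mathrm{Bias}(\hat p_{\rm IS})|=e^{nH(\theta^*)}\,\mathbb E[X\mathbf 1_{\Delta\setminus S}]\le e^{nH(\theta^*)-n\delta}.$$

By Lemma 3, $\mathrm{MSE}(\hat p_{\rm MC})=\mathrm{Var}(\hat p_{\rm MC})=\Theta(e^{2nH(\theta^*)}n^{-d/2})$. The squared bias therefore adds $O(n^{d/2}e^{-2n\delta})$ to the ratio (4). This is $o(\ell)$, since $\ell=\Theta(m^{-d/2})$ and $m=o(n)$. ∎

### A.6 Necessity of a Unique Maximizer

This subsection supports the remark in Section 4 and is not used in the proofs above. Suppose that (A1) holds, that $m=\sqrt n$, and that $\theta'\ne\theta^*$ also maximizes $H$. Since $H$ is concave, we may move $\theta'$ toward $\theta^*$ and assume that all its coordinates exceed $\varepsilon$. We have $D(\theta')>0$, because $\log u>1-1/u$ for $u\neq1$.

For large $n$, the ball of radius $1/n$ about $\theta'$ lies in $S$ and has probability $\Theta(n^{-d})$. On this ball, $W\ge e^{\sqrt n\,D(\theta')/2}$, and $X$ is bounded away from zero because $G$ is Lipschitz and $G(\theta')=0$. The derivation of (5) did not use (A2′), so $\ell=\Theta(n^{-d/4})$ and $\ell\,\mathbb E[X^2W]\to\infty$. The other three terms in (2) lie in $[0,1]$. The variance ratio is therefore undefined or tends to infinity, and (6) fails.
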